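# On the Price of Robustness in Large Elastic Programs: When One Nominal Solution Suffices

Claude

*Autonomous unpublished manuscript*

**Abstract.** The extra cost of a decision that is robust to parameter changes of size δ can be estimated from one solution of the nominal problem. We determine when this estimate has expected error o(δ) per subproblem, uniformly in the size of the model. The models consist of nonconvex subproblems linked by bounded penalties along a network. Their nominal parameters are independent Gaussians and enter the objective in a regular way. For a minor-closed class of networks, with a bounded total penalty at each subproblem, the estimate is uniformly accurate if and only if the class has bounded treewidth. If the worst-case perturbation does not depend on the decision, it is uniformly accurate for every class that excludes a minor. In that case we also find the sharp worst-case threshold for general networks: cuts of weight $\sqrt{n\log\log n}$ per $n$ subproblems.

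**Keywords**: sensitivity analysis, price of robustness, elastic programming, treewidth, smoothed analysis.

## 1 Introduction

Before building the robust version of a large model, an analyst would like to know the price of robustness [4]. Royset [19] proposed an inexpensive estimate: solve the nominal problem once, differentiate the objective with respect to the parameters at that solution, and extrapolate to the radius δ of the uncertainty set. The supporting theorem describes one fixed problem as δ tends to zero. The estimate is used, however, at a finite radius and on mixed-integer models with thousands of variables. In such models the nominal solution may cease to be optimal at a tiny radius, beyond which a local analysis gives no guarantee.

A model with $s$ subproblems can have a price of robustness of order $s\delta$. This leads to the question:

> For which models is the error of the estimate a small fraction of $s\delta$ once δ is small, no matter how large $s$ is?

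Two obstacles must be removed first. Ties among nominal solutions defeat the estimate, so we draw the nominal parameters at random, as in smoothed analysis [20]. Hard linking constraints can force all subproblems to act as one, so we link them by bounded penalties, in the spirit of elastic programming [5]. Each subproblem keeps its own hard constraints and integer variables.

The answer then depends on the network of links. Among minor-closed classes of networks, bounded treewidth is necessary and sufficient. On such networks the nominal decision is itself nearly optimal for the robust problem, simultaneously for all product uncertainty sets of radius δ. On planar networks the estimate can fail at arbitrarily small radii, even with at most 16 options per subproblem. When the direction of the worst case is known beforehand, planar networks cause no such failure, and the boundary is given by a law of the iterated logarithm.

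Smoothed analysis of discrete optimization bounds the radius within which an optimal solution stays unchanged [3, 14]. We allow radii at which it changes in many places. Dual bounds from branch-and-bound trees [11] address a given instance rather than a family of growing instances. Treewidth is also known to delimit computational tractability, under complexity assumptions [7]. Our dichotomy concerns accuracy and is unconditional.

The closest earlier work is in statistical mechanics. Imry and Ma [15] predicted, and Aizenman and Wehr [1] proved, that a random field removes jumps in the quantity it multiplies on lattices of dimension at most two. Chatterjee [8] obtained an iterated-logarithm rate for the Ising model, and Dario, Harel, and Peled [9] did so for general two-dimensional systems. Much more is known for the Ising model [12, 13]. The general results control perturbations in a direction fixed in advance. Our results for a known worst case carry that theory to arbitrary networks and locate its limit.

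A general robust problem lets the adversary respond to the decision, which requires control of all directions at once. This resembles the sitewise uniqueness conjectured for the square lattice in [9, Conjecture 2.1]. We borrow from that literature the idea of accumulating rare favorable events over many scales. To produce events that work in all directions, we use the contact-set argument of Alexandrov, Bakelman, and Pucci [6].

Section 2 states the results. Section 3 describes applications and limitations. Section 4 contains the proofs.

## 2 Sensitivity Analysis

Let $G$ be a graph, called the *network*, on a set $S$ of $s$ *sites*. The *nominal problem* is

$$
\mathop{\rm minimize}_{x\in \prod_k X_k}\quad F(u,x)=\sum_{k\in S} f_k(u^k,x_k)+\sum_{kl\in G}\varphi_{kl}(x_k,x_l).
\tag{2.1}
$$

Each $X_k$ is a nonempty compact subset of a Euclidean space of any dimension. Each $f_k:\mathbb R^m\times X_k\to\mathbb R$ is continuous. Each penalty $\varphi_{kl}$ is lower semicontinuous with values in $[0,J_{kl}]$. We call $J_{kl}$ the *weight* of the edge and $\max_k\sum_lJ_{kl}$ the *load*. Writing $|\cdot|$ for the Euclidean norm, we assume throughout:

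**(A1)** $u^k=\bar u^k+Z^k$, where the $\bar u^k$ are arbitrary and the $Z^k$ are independent standard Gaussian vectors.

**(A2)** For each $k$ there is a convex $\psi_k:\mathbb R^m\to\mathbb R$ such that $h_k(\cdot,x_k)=f_k(\cdot,x_k)-\psi_k$ is concave for every $x_k$. At each $v$, the subgradients of $\psi_k$ and the supergradients of $h_k(\cdot,x_k)$ have norm at most $1+|v-\bar u^k|$.

The unit constants fix the scales of the parameters and the objective. After scaling, (A2) holds in each of the following cases:

- $f_k$ is concave, for example affine, and uniformly Lipschitz in the parameter. Take $\psi_k=0$.
- The parameter gradient of $f_k$ is uniformly bounded and Lipschitz. Take $\psi_k$ quadratic.
- $f_k$ is a maximum of such smooth functions, as in [19], and $X_k$ has boundedly many points. Take $\psi_k=\sum_{x_k}f_k(\cdot,x_k)$ plus a quadratic.

Some condition of this kind is needed even for one site. If $f(v,x)=\max\{0,|v-x|-\eta\}$ and $x$ ranges over a grid of spacing $2\eta$, then almost everywhere in the range of the grid the nominal gradient is zero, while robustness costs at least $\delta-\eta$.

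Let $U_k$ be a nonempty compact subset of the Euclidean unit ball, and let $U=\prod_kU_k$. We refer to (2.1) together with $U$ as a *program*. The *robust problem* has minimum value

$$
q(\delta)=\min_x\max_{a\in U}F(u+\delta a,x).
$$

For a minimizer $\bar x$ of (2.1), the estimate of this value is

$$
\tilde q(\delta)=q(0)+\delta\sum_{k\in S}\max_{a^k\in U_k}\big\langle\nabla_1f_k(u^k,\bar x_k),a^k\big\rangle .
$$

Almost surely, these parameter gradients exist and are the same for all minimizers; see Section 4. When the $U_k$ are norm balls and one piece of each maximum is active, this is the estimate in [19]. We measure its accuracy by

$$
\operatorname{err}(\delta)=\frac{\mathbb E\,|q(\delta)-\tilde q(\delta)|}{s\delta}.
$$

The estimate is *size-free* on a family of programs if the supremum of $\operatorname{err}(\delta)$ over the family tends to zero as $\delta\searrow0$.

A program is *one-sided* if there are $w^k\in U_k$ such that

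$$
f_k(v+\delta a^k,x_k)\le f_k(v+\delta w^k,x_k)\quad\text{for all }v,\ x_k,\ \delta\ge0,\ a^k\in U_k .
$$

An example is a scalar parameter with interval uncertainty whose increase never lowers the cost.

A class of graphs is *minor-closed* if it is closed under deleting vertices and edges and contracting edges. Examples are forests, series-parallel graphs, and planar graphs.

**2.1 Theorem** (dichotomy). *Fix $m\ge1$, $J>0$, and a minor-closed class $\mathcal G$. Consider the programs that satisfy (A1) and (A2), have their network in $\mathcal G$, and have load at most $J$.*

*(a) The estimate is size-free on this family if and only if $\mathcal G$ has bounded treewidth.*

*(b) It is size-free on the one-sided programs in the family if and only if $\mathcal G$ is not the class of all graphs.*

The positive assertions follow from bounds for arbitrary weighted networks. Let $s\,\theta(n)$ be the least total weight of a set of edges whose removal leaves components with at most $n$ sites. The bounds also cover the two values

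$$
\underline q(\delta)=\max_{a\in U}\min_xF(u+\delta a,x),\qquad
\overline q(\delta)=\max_{a\in U}F(u+\delta a,\bar x).
$$

The first is the worst-case cost when the decision may wait for the perturbation. The second is the worst-case cost of the nominal decision.

**2.2 Theorem** (error bounds). *There is a constant $C$, depending only on $m$, with the following property. Let a program satisfy (A1) and (A2), and let $0<\delta\le1/16$ and $b\ge1$. In each case below there is a random variable $R\ge0$ such that, almost surely,*

$$
\tilde q(\delta)-R\le\underline q(\delta)\le q(\delta)\le\overline q(\delta)\le\tilde q(\delta)+R .
$$

*(a) If $\theta(n)\le b/n$ for all $n\le1/\delta$, then $R$ does not depend on the choice of $U$ and*

$$
\mathbb ER\le Cs\delta\,\min\Big\{1,\sqrt{b/\log\log(1/\delta)}\Big\}.
$$

*(b) If the program is one-sided and $\theta(n)\le b/\sqrt n$ for all $n\le1/\delta$, then*

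$$
\mathbb ER\le Cs\delta\,\min\Big\{1,\ b\big/\sqrt{\log\log(1/\delta)}\Big\}.
$$

In part (a), the analyst may inspect the nominal solution before choosing the norms, the individual radii, and the parameters to regard as uncertain.

**2.3 Theorem** (lower bounds). *There are absolute constants $C,c>0$ such that the following programs exist for every $0<\delta\le1/16$. All satisfy (A1) and (A2), with $m=1$, $U_k=[-1,1]$, finite $X_k$, and $f_k$ affine in the parameter.*

*(a) For each $\varepsilon\in(0,1]$, a one-sided program with $\operatorname{err}(\delta)\ge\varepsilon/16$ and*

$$
\theta(n)\le C\varepsilon\sqrt{\log\log(16\min\{n,1/\delta\})/n}\quad\text{for all }n.
$$

*(b) A program on a binary tree with $\operatorname{err}(\delta)\ge c$, load at most $C\log^3(1/\delta)$, and $\theta(n)\le C\log^3(2n)/n$ for all $n$.*

*(c) A program on a planar network with $\operatorname{err}(\delta)\ge c$, degree at most 4, load at most 1, and at most 16 points in each $X_k$.*

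**2.4 Corollary** (sharp rate and threshold for one-sided programs). *Fix $m$ and consider one-sided programs satisfying (A1) and (A2).*

*(a) For $b\ge1$ and $0<\delta\le1/16$, the supremum of $\operatorname{err}(\delta)$ over those with $\theta(n)\le b/\sqrt n$ for all $n$ is within constant factors of $\min\{1,b/\sqrt{\log\log(1/\delta)}\}$.*

*(b) The estimate is size-free on every family with a common bound $\theta(n)\le\bar\theta(n)=o(\sqrt{\log\log n/n})$. For no $\kappa>0$ is it size-free on the family defined by $\theta(n)\le\kappa\sqrt{\log\log(16n)/n}$.*

For general programs we do not determine the exact threshold or rate. Theorems 2.2(a) and 2.3(b) place the threshold for $n\theta(n)$ between $\log\log n$ and $\log^3n$. Dividing the objective in Theorem 2.3(b) by $C\log^3(1/\delta)$ shows that no bound of the form $O(\delta^\alpha)$, $\alpha>0$, holds even on trees of load 1.

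## 3 Applications

The results identify structures under which a one-solution estimate remains valid as a model grows. The worst-case rates are too slow to serve as numerical error bars. Hard constraints involving all sites, such as the total search time in [19], are not covered.

### 3.1 Planning over a Long Horizon

Suppose that $r$ ships are scheduled over many periods. Each ship and period forms a site with its own mixed-integer model. Penalties link sites in the same or consecutive periods, for example to discourage changes of loadout. The network has treewidth less than $2r$.

Under (A1) and (A2), with load $J$, Theorem 2.2(a) applies with $b=\max\{1,12rJ\}$; see the proof of Theorem 2.1. The bound depends neither on the horizon nor on the number of variables at a site. A penalty involving several sites can be included by adding a site that holds copies of their decisions and is penalized for each discrepancy.

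### 3.2 Search over a Region

Suppose that effort $z_k\in[0,\bar z]$ in square $k$ gives a miss probability proportional to $\exp(-u^kz_k)$, continued linearly for $u^k<0$. Effort has a price, opening a square has a fixed cost, and bounded penalties coordinate adjacent squares. A shorter sensor range $u^k$ is always harmful. The program is therefore one-sided and planar, and the estimate is size-free.

Theorem 2.3(c) shows that this monotonicity matters. If the harmful direction depends on the decision, planarity gives no such guarantee.

### 3.3 The Value of Robust and Adaptive Decisions

The optimal worst-case cost lies between $\underline q(\delta)$ and $\overline q(\delta)$ whether decisions are static, randomized, or allowed to adapt to observations. On networks of bounded treewidth and load, Theorem 2.2(a) makes the expected length of this interval $o(\delta)$ per site. To first order in δ, and uniformly in size, none of these approaches improves on the nominal decision.

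## 4 Proofs

The letter $C$ denotes constants that depend at most on $m$.

**Proof of Theorem 2.2.** By translation, assume that $\bar u=0$.

*Step 1: reduction to concave functions.* For $B\subset S$, let

$$
P_B(v)=\min_{x_B}\Big\{\sum_{k\in B}h_k(v^k,x_k)+\sum_{kl\in G,\ k,l\in B}\varphi_{kl}(x_k,x_l)\Big\}.
$$

This function is concave and depends only on the parameters in $B$. By (A2),

$$
|P_B(v+d)-P_B(v)|\le\sum_{k\in B}(1+|v^k|+|d^k|)\,|d^k|.
\tag{4.1}
$$

Put $P=P_S$ and $\psi=\sum_k\psi_k$. The nominal min-value function is $p=P+\psi$.

Almost surely, $P$ and $\psi$ are differentiable at $u$. For any minimizer $\bar x$, the concave function $F(\cdot,\bar x)-\psi$ lies above $P$ and equals it at $u$. Each of its supergradients at $u$ is therefore equal to $\nabla P(u)$. Hence $F(\cdot,\bar x)$ is differentiable at $u$ with gradient $\nabla p(u)$, and

$$
\tilde q(\delta)=p(u)+\delta\max_{a\in U}\langle\nabla p(u),a\rangle .
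\tag{4.2}
$$

Let $\mathcal A$ be the product of the Euclidean unit balls in case (a), and let $\mathcal A=\{w\}$ in case (b). Define

$$
D_B(t)=\frac1t\max_{a\in\mathcal A}\big\{2P_B(u)-P_B(u+ta)-P_B(u-ta)\big\},
\qquad \omega(t)=\frac{\mathbb ED_S(t)}s .
$$

By concavity, $D_B(t)$ is nonnegative and nondecreasing in $t$. By (4.1),

$$
\mathbb ED_B(t)^2\le C|B|^2\quad\text{and}\quad\omega(t)\le C\qquad(t\le1).
\tag{4.3}
$$

Since $P(u-\delta a)\le P(u)-\delta\langle\nabla P(u),a\rangle$, we have

$$
P(u+\delta a)\ge P(u)+\delta\langle\nabla P(u),a\rangle-\delta D_S(\delta)\qquad(a\in\mathcal A).
$$

Convexity of $\psi$ now gives $\underline q(\delta)\ge\tilde q(\delta)-\delta D_S(\delta)$.

Let $D'_S$ be defined like $D_S$, with $-\psi$ in place of $P$. The same inequality for $-\psi$, together with concavity of $F(\cdot,\bar x)-\psi$, gives $\overline q(\delta)\le\tilde q(\delta)+\delta D_S'(\delta)$. We take $R=\delta(D_S(\delta)+D'_S(\delta))$.

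The function $-\psi$ is itself of the form $P$, with no edges and one decision per site. It therefore suffices to bound $\omega(\delta)$.

*Step 2: splitting the network.* Let $J(B)$ be the total weight of the edges leaving $B$. Then $0\le P-P_B-P_{S\setminus B}\le J(B)$. Thus a change of the parameters in $B$ changes $P$ and $P_B$ by amounts that differ by at most $J(B)$.

If $d$ is supported on a union of disjoint blocks $B$, changing one block at a time gives

$$
\Big|P(u+d)-P(u)-\sum_B\big[P_B(u+d)-P_B(u)\big]\Big|\le\sum_BJ(B).
\tag{4.4}
$$

Let $\mathcal P$ be a partition of $S$. Choose $a\in\mathcal A$ to be optimal on each block and apply (4.4) to $\pm ta$. This gives

$$
\sum_{B\in\mathcal P}D_B(t)\le D_S(t)+\frac2t\sum_{B\in\mathcal P}J(B).
\tag{4.5}
$$

We also need a converse that permits a different radius on each block:

$$
D_S(\tau)\le\sum_{B\in\mathcal P}\Big[D_B(t_B)+\frac{2J(B)}{t_B}\Big]
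\qquad\text{whenever all }t_B\ge\tau .
\tag{4.6}
$$

To prove it, fix $u$ and $a\in\mathcal A$. Let $d$ equal $t_Ba$ on $B$ with probability $\tau/t_B$, and zero on $B$ otherwise. Its mean is $\tau a$. Jensen's inequality and (4.4), applied to the selected blocks, yield

$$
\frac{P(u)-P(u+\tau a)}\tau\le\sum_{B\in\mathcal P}\frac{P_B(u)-P_B(u+t_Ba)+J(B)}{t_B}.
$$

Adding the same inequality for $-a$ proves (4.6). It holds for every $u$, so the partition and the radii may depend on $u$.

*Step 3: a favorable event for all directions.* We claim that, for $0<\lambda\le1/12$,

$$
\mathbb P\big(D_B(\tau)\le\tau|B|/\lambda\big)\ge\exp(-7m\lambda|B|).
\tag{4.7}
$$

Work in $\mathbb R^{m|B|}$ and put $\Phi(v)=\lambda P_B(v)+|v|^2/2$. Let $K$ be the closed set of points $v$ for which some $y$ satisfies

$$
\Phi(z)\ge\Phi(v)+\langle y,z-v\rangle\quad\text{for all }z .
\tag{4.8}
$$

For any supergradient $g$ of $P_B$ at $v$, we also have

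$$
\Phi(z)\le\Phi(v)+\langle v+\lambda g,z-v\rangle+|z-v|^2/2 .
\tag{4.9}
$$

Comparing the two shows that $P_B$ is differentiable at each $v\in K$ and that $y=T(v)$, where $T(v)=v+\lambda\nabla P_B(v)$. Then (4.8) reads

$$
P_B(v+d)\ge P_B(v)+\langle\nabla P_B(v),d\rangle-|d|^2/(2\lambda).
$$

Consequently, the event in (4.7) contains $\{u_B\in K\}$.

By (4.1), $\Phi$ grows quadratically, so $\Phi-\langle y,\cdot\rangle$ has a minimizer for every $y$. Thus $T$ maps $K$ onto the whole space.

The map is also 1-Lipschitz. Let $y=T(v)$ and $y'=T(v')$. Apply (4.8) at $v'$ and (4.9) at $v$, both with $z=v+y'-y$. We obtain

$$
\Phi(v')+\langle y',v-v'\rangle+|y-y'|^2/2\le\Phi(v).
$$

Adding the inequality with the roles exchanged gives $|y-y'|^2\le\langle y-y',v-v'\rangle$, and hence $|y-y'|\le|v-v'|$.

Let $\phi$ be the standard Gaussian density. The area formula and (4.1) give

$$
1\le\int_K\phi(T(v))\,dv\le
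\mathbb E\Big[\mathbf 1_K(u_B)\exp\Big(\lambda\sum_{k\in B}|u^k|(1+|u^k|)\Big)\Big].
$$

Moreover,

$$
\mathbb E\exp\big(2\lambda|u^k|(1+|u^k|)\big)\le e^\lambda(1-6\lambda)^{-m/2}\le e^{7m\lambda}.
$$

The Cauchy–Schwarz inequality now proves (4.7).

*Step 4: a favorable event for one direction.* In case (b), we claim that, for $t\ge18\tau$,

$$
\mathbb P\big(D_B(\tau)\le\tfrac14\mathbb ED_B(t)\big)\ge34^{-2}\exp(-64\tau^2|B|).
\tag{4.10}
$$

Let $H$ be the set of parameters in this event, and put $g(z)=P_B(u+zw)$ for $z\in\mathbb R$. The values of $D_B(\tau)$ at the 17 points $u+i\tau w$, $|i|\le8$, sum to

$$
\frac{g(-8\tau)-g(-9\tau)}\tau-\frac{g(9\tau)-g(8\tau)}\tau
\le\frac2t\int_0^t\big[g'(-z)-g'(z)\big]dz=2D_B(t).
$$

The inequality holds because the integrand is nonnegative and, for $z>9\tau$, at least the left-hand side.

With probability at least $1/2$, we have $D_B(t)\le2\mathbb ED_B(t)$. One of the 17 points then lies in $H$. Hence $\mathbb P(u+i\tau w\in H)\ge1/34$ for some fixed $i$. A Gaussian change of measure on $B$ and the Cauchy–Schwarz inequality give

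$$
\mathbb P(u+i\tau w\in H)^2\le\mathbb P(u\in H)\exp(i^2\tau^2|B|),
$$

which proves (4.10).

*Step 5: improvement at one scale.* Put $\Lambda=\log(1/\delta)$ and $\ell=\log\Lambda$. By (4.3), we may assume that $\ell$ exceeds a large constant and that $b\le\ell$. Set

$$
(\gamma,\kappa)=(1,\sqrt{b\ell})\ \text{ in case (a)},\qquad
(\gamma,\kappa)=(1/2,\sqrt\ell/16)\ \text{ in case (b)},
$$

$$
\varepsilon=b/\kappa,\qquad \pi=\Lambda^{-1/2},\qquad r=\lceil\Lambda^2\rceil,\qquad t_i=\kappa r^{-\gamma i}.
$$

Then $\kappa\ge1$, $\pi\le\varepsilon$, and $t_i\le1$ for $i\ge1$. We must show that $\omega(\delta)\le C\varepsilon$. Taking disjoint independent copies of the program preserves $\omega$ and does not increase $\theta$, so we may assume $s\ge1/\delta$.

Fix $i\ge1$ with $r^{i+2}\le1/\delta$. Write $t=t_i$, $\tau=t_{i+2}$, $n=r^{i+1}$, and $N=r^{i+2}$.

Choose a partition $\mathcal P$ into blocks of size at most $N$ with $\sum_BJ(B)\le2s\theta(N)$. By merging blocks of size at most $N/2$, we may assume $|\mathcal P|\le3s/N$. Intersecting it with an optimal partition for size $n$ gives a refinement $\mathcal Q$ with blocks of size at most $n$ and $\sum_{A\in\mathcal Q}J(A)\le4s\theta(n)$.

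For each $B\in\mathcal P$ there is an event $H_B$ of probability exactly $\pi$ on which

$$
D_B(\tau)\le\tfrac14\mathbb ED_B(t)+14m\varepsilon|B|.
$$

In case (a), use (4.7) with $\lambda=\ell/(14mN)$. In case (b), use (4.10), noting that $64\tau^2N=\ell/4$. Both give probability at least $\pi$, and we pass to a subevent.

Apply (4.6) to the following random partition. If $H_B$ occurs, keep $B$ and give it radius $\tau$. Otherwise, split it according to $\mathcal Q$ and give its parts radius $t$. With $Y_B=\sum_{A\in\mathcal Q,\,A\subset B}D_A(t)$, we obtain

$$
D_S(\tau)\le\sum_{B}\mathbf 1_{H_B}\Big[\tfrac14\mathbb ED_B(t)+14m\varepsilon|B|+\frac{2J(B)}\tau\Big]
+\sum_B\mathbf 1_{H_B^c}Y_B+\frac{8s\theta(n)}t .
$$

The terms of $Y_B$ are independent, so $\operatorname{Var}Y_B\le CnN$ by (4.3). Therefore

$$
\mathbb E[\mathbf 1_{H_B^c}Y_B]\le(1-\pi)\mathbb EY_B+C\sqrt{nN}.
$$

Take expectations and use (4.5) for both $\mathcal P$ and $\mathcal Q$:

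$$
\omega(\tau)\le(1-\tfrac34\pi)\,\omega(t)
+C\pi\Big[\varepsilon+\frac{\theta(N)}\tau\Big]
+C\Big[\frac{\theta(n)}t+\sqrt{\frac nN}\Big].
$$

Here $\theta(N)/\tau\le\varepsilon$, while $\theta(n)/t\le\varepsilon r^{-\gamma}\le\pi\varepsilon$ and $\sqrt{n/N}\le\pi^2\le\pi\varepsilon$. Thus

$$
\omega(t_{i+2})\le(1-\tfrac34\pi)\,\omega(t_i)+C\pi\varepsilon .
$$

*Step 6: iteration.* Apply this for $i=1,3,5,\dots$ as long as $r^{i+2}\le1/\delta$. There are at least $\Lambda/(5\ell)$ steps, and the last radius is at least δ. By monotonicity and (4.3),

$$
\omega(\delta)\le C\exp\big(-3\sqrt\Lambda/(20\ell)\big)+C\varepsilon\le C\varepsilon .\qquad\square
$$

**Proof of Theorem 2.3.** All constructions start from a complete binary tree of height $h$, with $2^h$ leaves at height 0. Only the leaves depend on their parameters, and $\bar u=0$. The edge from a node of height $j$ to its parent has weight $J_j$.

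Removing the parent edges of all nodes of height at least $j$ shows that

$$
\theta(n)\le\sum_{i=j}^{h-1}2^{-i}J_i\qquad\text{if }n\ge2^{j+1}-1 .
\tag{4.11}
$$

*Part (a).* Let $X_k=\{0,1\}$. Put $f_k(v,x_k)=\varepsilon vx_k$ at the leaves and $f_k=0$ elsewhere. This is one-sided with $w^k=1$. Use the penalties $J_j|x_k-x_l|$, where

$$
J_j=\varepsilon\sqrt{2^{j+1}\log(8(j+1)^2)},\qquad h=40+\lceil3\log_2(1/\delta)\rceil .
$$

The bound on $\theta$ follows from (4.11).

Let $Y_k$ be the minimum cost of the subtree at $k$ given $x_k=1$, minus that given $x_k=0$. At a leaf, $Y_k=\varepsilon u^k$. At height $j+1$, it is the sum of the two children's values, each clipped to $[-J_j,J_j]$.

These variables are symmetric, and clipping does not increase $\mathbb E\cosh(\lambda Y_k)$. By induction, $\mathbb Ee^{\lambda Y_k}\le\exp(\lambda^2\varepsilon^22^{j-1})$ at height $j$. Hence

$$
\mathbb P(Y_k\le-J_j)\le\frac1{8(j+1)^2}.
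$$

Let $x^0$ be optimal subject to the root being 0. A child of a node with value 0 can take the value 1 only if $Y_k\le-J_j$. Summing over heights, each leaf has $\mathbb Ex^0_k\le1/4$. The nominal cost of $x^0$ exceeds the minimum by at most $2J_{h-1}$.

The symmetry $(u,x)\mapsto(-u,1-x)$ gives $\mathbb E\bar x_k=1/2$ at each leaf. Using $x^0$ in the robust problem, we find

$$
\mathbb E[\tilde q(\delta)-q(\delta)]\ge\varepsilon\delta2^h/4-2J_{h-1}\ge\varepsilon\delta2^h/8 .
$$

Since $s<2^{h+1}$, this proves (a).

*A tree with two distant, nearly optimal solutions.* For (b) and (c), we choose local costs at random and later fix a realization. The construction uses exponential races, also known as the Gumbel-max trick [17]. Its hierarchy of temperatures is reminiscent of Derrida's model [10].

Choose numbers $2=\beta_1>\beta_2>\dots>0$ and integers $Q_j\ge2$. For $j\ge1$, put

$$
\eta_j=\frac1{100(j+1)^2},\qquad
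\rho_j=\frac{Q_j}{\eta_j}\log\frac{Q_j}{\eta_j},\qquad
J_j=1+\frac{\log\rho_j}{\beta_j}.
$$

Let $Q_0=J_0=2$. We require

$$
\rho_j^{\,\beta_{j+1}/\beta_j}\le\eta_jQ_j\qquad(j\ge1).
\tag{4.12}
$$

A leaf selects a *message* $y\in\{-1,1\}$ and pays $u^ky/2$. A node $k$ of height $j\ge1$ selects a message $y\in\{1,\dots,Q_j\}$ and requests messages $y_1,y_2$ from its children. It pays

$$
c_k(y,y_1,y_2)=\beta_j^{-1}\log\xi_k(y,y_1,y_2),
$$

where the $\xi$'s are standard exponential variables, independent of each other and of $u$. A node of height $j$ pays the penalty $J_j$ if its message differs from the request.

Let $V_k(y)$ be the minimum cost of the subtree at $k$ given its message. At height $j$, put $\hat V_k(y)=\min\{V_k(y),J_j+\min V_k\}$. If $k$ has children $k_1,k_2$, then

$$
V_k(y)=\min_{y_1,y_2}\big\{c_k(y,y_1,y_2)+\hat V_{k_1}(y_1)+\hat V_{k_2}(y_2)\big\}.
$$

Condition on $u$ and on all costs except $c_k$. Then $\exp(\beta_jV_k(y))$ is a minimum of independent exponentials with rates $\exp(-\beta_j\hat V_{k_1}(y_1)-\beta_j\hat V_{k_2}(y_2))$. The minimum and its location are independent. We therefore have:

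1. $V_k(y)=\beta_j^{-1}\log W_k(y)+\text{constant}$, where the $W_k(y)$ are independent standard exponentials and the constant does not depend on $y$.
2. The minimizing request pairs are independent across $y$ and independent of $W_k$. The request to a child $l$ has distribution proportional to $\exp(-\beta_j\hat V_l)$.

Call a node $l$ of height $j\ge1$ *regular* if all $W_l(y)$ lie in $[\eta_j/Q_j,\log(Q_j/\eta_j)]$. This fails with probability at most $2\eta_j$. At a regular node, $\max V_l-\min V_l<J_j$, so it is optimal to obey every request. Each possible request to that node has probability at most $\rho_j^{\beta_{j+1}/\beta_j}/Q_j\le\eta_j$.

Let $x$ and $x'$ be the optimal solutions with root messages 1 and 2, constructed from the root downward. Their messages at $k$ depend on $c_k$ only through $W_k$. By property 2, if those messages differ, their requests to a child are conditionally independent.

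Thus the probability that the messages differ at the parent but agree at a given child of height $j\ge1$ is at most $3\eta_j$. The messages at the parent of a given leaf therefore differ with probability at least $1-3\sum_{j\ge1}\eta_j>0.98$.

The leaf has $|u^k|\le1$ with probability more than $0.68$. It then obeys either request, and two independent requests differ with probability $2/(e^{u^k}+e^{-u^k})^2>0.2$. Consequently,

$$
\mathbb P(x_k\ne x'_k)\ge0.2\,(0.68-0.02)>1/8\quad\text{at every leaf}.
\tag{4.13}
$$

By property 1, each of $x,x'$ exceeds the minimum cost by $\beta_h^{-1}\log Q_h$ in expectation.

Now *double* the program: each site selects two decisions, and the objective is $F(u,x)+F(u,x')$. The network is unchanged and the weights are doubled. The parameter at a leaf has coefficient $(y+y')/2$.

By Step 1 of the previous proof, all nominal minimizers of the original program almost surely agree at the leaves. In the doubled program, the nominal coefficient is therefore $\pm1$ at every leaf, and $\tilde q(\delta)=q(0)+\delta2^h$. The pair constructed above has coefficient zero wherever its leaf messages differ. Averaging over costs and parameters, (4.13) gives

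$$
\mathbb E[\tilde q(\delta)-q(\delta)]\ge\delta2^h/8-2\beta_h^{-1}\log Q_h .
\tag{4.14}
$$

*Part (b).* Take $\beta_j=1+1/j$ and $Q_j=2^{K(j+1)^3}$. Since $\beta_{j+1}/\beta_j=1-(j+1)^{-2}$, condition (4.12) follows from

$$
2^{K(j+1)}\ge\eta_j^{-2}\log(Q_j/\eta_j).
$$

This holds for all $j\ge1$ if $K$ is a large absolute integer.

Then $J_j\le C(j+1)^3$, and (4.11) gives the bound on $\theta$. For a suitable $h\le C\log(1/\delta)$, the right-hand side of (4.14) is at least $\delta2^h/16$. Some realization of the costs therefore has $\operatorname{err}(\delta)\ge1/32$. Its load is at most $C\log^3(1/\delta)$.

*Part (c).* Take $\beta_j=2(0.9)^{j-1}$ and $Q_j=(j+1)^K$. Condition (4.12) follows from $Q_j^{0.1}\ge\eta_j^{-2}\log(Q_j/\eta_j)$, which holds for a large absolute integer $K$. Choose $h$ so large that the right-hand side of (4.14) is at least $\delta2^h/16$.

Before doubling, we transform the program twice. Both transformations preserve its min-value function and represent every old solution at the same cost for all $u$. By (4.2), they preserve (4.14). The *oscillation* of a term below means its maximum minus its minimum.

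The first transformation reduces the number of options. Replace each nonleaf node $k$ by a rectangular table of sites. It has one row for each option $(y,y_1,y_2)$. It has one column for each possible value of $y$, of $y_1$, and of $y_2$, and one extra column. Let $e_{il}=1$ if option $i$ has the value associated with column $l$, or if $l$ is the extra column. Otherwise let $e_{il}=0$.

Site $(i,l)$ holds two bits $a_{il},z_{il}$. We impose

$$
a_{il}=a_{i,l+1},\qquad z_{il}=z_{i-1,l}+e_{il}a_{il},\qquad z_{0l}=0,
$$

and require the last $z$ in the extra column to be 1. These constraints select exactly one row, and the last row displays the indicator vectors of its three entries. Charge the cost of option $i$ when $a_{i1}=1$.

A tree penalty equals $J_j/2$ times the $\ell_1$ distance between two indicator vectors. It is represented by parallel edges between the last rows of two tables. A leaf remains one site, joined to the column for the request $+1$ by an edge of weight 2. Keep each group of columns consecutive and order it so that these edges do not cross. The network is then planar, with degree at most 4.

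Constraints on one site go into its feasible set. Replace each constraint on two adjacent sites by a penalty $M_k$, equal to one plus the sum of the oscillations of the costs and tree penalties involving the table. Repairing a table with a violated constraint lowers the objective. The min-value function is thus unchanged.

The second transformation reduces the load. Replace every site of the table for $k$ by an $L\times L$ grid of copies, where $L=\lceil M_k\rceil$. Adjacent copies pay 11 if their decisions differ. Split each old edge of weight $J$ equally among $\lceil J\rceil$ parallel edges, using a separate side of the grid for each old edge, in planar order. Keep the leaf edges single. Split the local cost equally along the first column.

The new network is planar, with degree at most 4 and load at most 44. Apart from its internal penalties, a grid has at most $5L$ terms, each of oscillation at most 2. Assign the terms on the top and bottom edges to their columns, and the others to their rows. Each row or column receives at most three terms.

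Every grid can be made constant without increasing the objective:

- If some row and some column are constant, then all constant rows and columns carry the same decision. Give that decision to the entire grid. Each nonconstant row or column saves at least 11, and its assigned terms increase by at most 6.
- Otherwise, all rows or all columns are nonconstant. Making the grid constant saves at least $11L$ and costs at most $10L$.

The min-value function is again unchanged.

A table at height $j$ has polynomially many sites in $j$, and $\mathbb EM_k^2\le C(j+1)^C(0.9)^{-2j}$. The total number of sites therefore satisfies

$$
\mathbb Es\le C2^h\sum_{j\ge0}(j+1)^C2^{-j}(0.9)^{-2j}\le C2^h .
$$

After doubling, there are at most 16 options per site and the load is at most 88. By (4.14), $\mathbb E[\tilde q(\delta)-q(\delta)-c\delta s]\ge0$ for a small absolute $c>0$. Some realization of the costs has $\operatorname{err}(\delta)\ge c$. Dividing its objective by 88 proves (c). $\square$

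**Proof of Theorem 2.1.** We use three facts from graph theory. A *separator* of a graph with $N$ vertices means a vertex set whose removal leaves components with at most $2N/3$ vertices.

- A graph of treewidth at most $r$ has a separator of size at most $r+1$ [18].
- A graph with $N$ vertices and no $K_r$ minor has a separator of size at most $r^{3/2}\sqrt N$ [2].
- The graphs excluding a fixed planar minor have bounded treewidth [18].

Suppose that every $N$-vertex subgraph of the network has a separator of size at most $aN^{1-\gamma}$, where $\gamma\in\{1/2,1\}$. As in [16], repeatedly separate components with more than $n$ vertices. Charge each separator equally to the vertices of its component. Each vertex is charged at most

$$
an^{-\gamma}\sum_{i\ge0}(2/3)^{\gamma i}\le6an^{-\gamma}.
$$

Removing all edges at separator vertices gives $\theta(n)\le6aJn^{-\gamma}$. The first two facts and Theorem 2.2 now prove both sufficiency assertions.

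For necessity it suffices to take $m=1$, since additional coordinates can be ignored. If $\mathcal G$ has unbounded treewidth, the third fact shows that it contains every planar graph. Multiplying the objective in Theorem 2.3(c) by $\min\{1,J\}$ proves necessity in (a).

For (b), use the complete graph with $X_k=\{0,1\}$, penalties $(J/s)|x_k-x_l|$, $\bar u=0$, and $U_k=[-1,1]$. Let $\varepsilon=\min\{1,J/3\}$ and

$$
f_k(v,x_k)=\varepsilon x_k\max\{-1,\min\{v,1\}\}.
$$

The program is one-sided, and (A2) holds with $\psi_k(v)=\varepsilon\max\{0,-1-v\}$.

Switching the minority decisions saves at least $J/2$ per switched site and costs at most $\varepsilon$ per switched site. Every nominal minimizer is therefore constant, and $\mathbb E|q(0)|\le\varepsilon\sqrt s$. By the symmetry $u\mapsto-u$,

$$
\mathbb P(\bar x_k=1,\ |u^k|<1)=\tfrac12\mathbb P(|u^k|<1)>1/3 .
$$

The zero decision gives $q(\delta)\le0$. Hence $\mathbb E[\tilde q(\delta)-q(\delta)]\ge\varepsilon\delta s/3-\varepsilon\sqrt s$. For every δ, a large $s$ gives $\operatorname{err}(\delta)\ge\varepsilon/4$. $\square$

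**Proof of Corollary 2.4.** For (a), combine Theorem 2.2(b) with Theorem 2.3(a), taking $\varepsilon$ to be a small constant multiple of $\min\{1,b/\sqrt{\log\log(1/\delta)}\}$.

For the first assertion in (b), apply Theorem 2.2(b) with

$$
b=\max\Big\{1,\max_{n\le1/\delta}\sqrt n\,\bar\theta(n)\Big\}=o\Big(\sqrt{\log\log(1/\delta)}\Big).
$$

For the second, apply Theorem 2.3(a) with the fixed value $\varepsilon=\min\{1,\kappa/C\}$. $\square$
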